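# A Golden-Ratio Barrier for Robust Losses in Unpruned Decision Trees on One Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilton and Ye showed that a suitable loss function protects a greedy decision tree from label noise by making it stop early. We determine the limit of this mechanism for two classes, one uniformly distributed feature, targets with at most $k$ intervals ($k\ge6$ fixed), and fixed noise rates in $(0,1/2)$. First, we show that every loss has worst-case clean error $\Omega(n^{-\theta})$ on $n$ examples, where $\theta=(3-\sqrt5)/2\approx0.382$. This holds even if the loss is chosen after seeing the sample and the target. Empirical risk minimization achieves $O(\log n/n)$ on the same problem. Second, we find the worst-case error of every loss up to a constant factor. Third, we show that under uniform noise the negative exponential loss, tuned by validation on a fine grid, attains the rate $n^{-\theta}$.

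## Introduction

A decision tree grown until its leaves are pure memorizes every corrupted label. The usual remedies are pruning and explicit stopping rules. Wilton and Ye (2024) proposed to let the loss function do this work. Their trees stop when no split reduces the empirical risk. They observed that *conservative* losses stop early but may underfit, and they introduced the *negative exponential* (NE) loss, whose parameter controls how early growth stops.

Their analysis concerns a single node, and their evidence for the tuned NE loss is experimental. This leaves open how accurate the whole tree is, and whether another loss could do substantially better. We answer both questions for binary targets with a bounded number of intervals on one uniform feature. The answer involves the numbers
$$\varphi=\frac{1+\sqrt5}{2},\qquad \theta=\frac{3-\sqrt5}{2}=2-\varphi=\frac1{1+\varphi}.$$

We make three contributions in this setting.

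- We construct, for each large $n$, a six-interval target on which, with constant probability, the trees of *all* losses simultaneously have error $\Omega(n^{-\theta})$. Worst-case error $\alpha$ therefore needs order $\alpha^{-2.618\ldots}$ examples, however the loss is designed or tuned.
- We show that two numbers, the lengths of the affine pieces at the ends of the impurity curve, determine the worst-case error of a loss up to constants. We give the formula.
- We show that the tuned NE loss attains the lower bound under uniform noise. When the two noise rates differ, every class-symmetric loss has worst-case error bounded away from zero. An asymmetric NE loss tuned to those rates is then rate-optimal.

After reviewing earlier work and fixing the model, we describe the leaves that an arbitrary loss produces. We then quantify overfitting and underfitting, and combine the estimates into the main theorems. Proofs appear in the appendices.

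## Related Work

Ghosh, Manwani, and Sastry (2017) proved large-sample noise tolerance for several splitting criteria. Blanc et al. (2022) proved noise-tolerant boosting guarantees for impurity-based algorithms. Neither work gives the error of a tree stopped only by its loss. Our lower bound is similar in spirit to the theorem of Long and Servedio (2010) on convex potential boosters, but it also covers nonconvex and data-dependent losses.

For regression trees, Cattaneo, Klusowski, and Tian (2022) derived pointwise lower bounds from splits near the ends of a cell. Xu, Cai, and Tan (2026) showed, under structural assumptions, that a *positive* threshold on the impurity decrease gives nearly minimax pointwise rates. Both papers use the squared loss. We keep the threshold at zero and let the loss vary.

Our description of the leaves is related to the boundary-point theorem of Fayyad and Irani (1992). Its proof uses a supporting-line argument familiar from minimum-impurity partitions (Burshtein et al. 1992).

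The exponents themselves are known from disordered systems. Fisher (1992) found them for random Ising chains. Le Doussal, Monthus, and Fisher (1999) obtained $\theta$ as a persistence exponent for Sinai's walk, and Cheliotis (2005) proved this for a Brownian environment. The event behind Lemma 1 below is a discrete counterpart of theirs. We need bounds with drift and a second-moment estimate, so we give a direct proof. To our knowledge, the role of these exponents in tree learning is new.

## Preliminaries

**Learning With Noisy Labels.** Fix $k\ge6$ and $\eta_0,\eta_1\in(0,1/2)$. Let $\mathcal F_k$ contain the functions $f:[0,1]\to\{0,1\}$ that are piecewise constant with at most $k$ intervals. An example has $X$ uniform on $[0,1]$, and its label is $f(X)$ flipped with probability $\eta_{f(X)}$. The noise is *uniform* if $\eta_0=\eta_1$.

We sort $n$ independent examples as $X_1<\dots<X_n$, with noisy labels $y_1,\dots,y_n$. The *error* of a classifier is the length of the set on which it differs from $f$. Empirical risk minimization over $\mathcal F_k$ has expected error $O(\log n/n)$ (Massart and Nédélec 2006).

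Unless stated otherwise, the positive constants $c,C$ depend only on $k,\eta_0,\eta_1$ and may change between occurrences. The same applies to constants in $\asymp$, and $n$ is assumed large in terms of these parameters. No constant depends on the loss.

**Decision Tree Learning.** A loss is any function $\ell:\mathcal A\times\{0,1\}\to[0,\infty)$ on any set $\mathcal A$ of predictions. Its impurity
$$I(p)=\inf_{a\in\mathcal A}\{(1-p)\ell(a,0)+p\,\ell(a,1)\}$$
is concave and upper semicontinuous, hence continuous. We allow every continuous concave $I:[0,1]\to\mathbb R$.

A *segment* $J=(s,t]$ is a nonempty set of consecutive indices, and $\bar y_J$ is its mean label. Splitting $J$ into a prefix $L$ and a suffix $R$ has gain
$$|J|I(\bar y_J)-|L|I(\bar y_L)-|R|I(\bar y_R).$$
As in Wilton and Ye (2024), the tree takes a split of largest gain whenever that gain is positive, and otherwise stops. Leaves predict their majority label. Ties may be broken arbitrarily, and a threshold may lie anywhere between the two points it separates.

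We write $\mathcal R_n(I)$ for the supremum over $f\in\mathcal F_k$ of the tree's expected error.

## Flat Ends

**Definition 1.** The *flat ends* of $I$ have lengths
$$\tau_0=\max\{t:I\text{ is affine on }[0,t]\},\qquad \tau_1=\max\{t:I\text{ is affine on }[1-t,1]\}.$$

The Gini and entropy impurities have $\tau_0=\tau_1=0$. Conservative losses give a multiple of $\min\{p,1-p\}$, so $\tau_0=\tau_1=1/2$. The NE impurity with parameter $\lambda\in(0,1]$ is
$$\min\{p,\ 1-p,\ \lambda\sqrt{p(1-p)}\},\qquad\text{so}\quad \tau_0=\tau_1=\frac{\lambda^2}{1+\lambda^2}.$$

**Definition 2.** A segment is *$p$-low* if each of its prefixes and suffixes, including the whole segment, has mean label at most $p$. It is *$p$-high* if each has mean label at least $1-p$.

Let $W$ be the walk with steps $W_i-W_{i-1}=y_i-p$. Then $(s,t]$ is $p$-low exactly when $W_s\ge W_u\ge W_t$ for all $s\le u\le t$. In particular, the union of two overlapping $p$-low segments is $p$-low.

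**Theorem 1.** *For every impurity and every label sequence:*

*(a) Each leaf is $\tau_0$-low or $\tau_1$-high.*

*(b) A $p$-low segment with $p<\tau_0$ lies within one leaf. So does a $p$-high segment with $p<\tau_1$.*

Given $p$, call an index *exposed* if it lies in no $p$-low segment. Call $i$ *doubly exposed* if both $i$ and $i+1$ are exposed. Part (a) has the following consequence.

> (★) If $\tau_0\le p$, $\tau_1<1/2$ and $i$ is doubly exposed, then the tree predicts 1 throughout $(X_i,X_{i+1})$.

## Overfitting and Underfitting

Where the target is 0, doubly exposed indices force errors. The first lemma counts exposed indices in such a region.

**Lemma 1.** *Fix $p_0\in(0,1/2)$. Let $p,q\in[p_0,1/2]$, and let $y_1,\dots,y_n$ be independent $\mathrm{Ber}(q)$ labels. The following hold with $c$, $C$ and an integer $m_0$ depending only on $p_0$.*

*(a) For every $n\ge1$, the expected number of exposed indices is at most $Cn\max\{|p-q|,n^{-1/2}\}^{\theta}$. If $p>q$, it is also at most $C(p-q)^{-\varphi}$.*

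*(b) Let $m_0\le m\le n/3$ and $|p-q|\le m^{-1/2}$. With probability at least $c$, the first $3m$ labels force at least $cm^{\varphi/2}$ indices $i\le2m$ to be doubly exposed, whatever the later labels are.*

*(c) If $p<q$ and $m_0\le(q-p)^{-2}\le n/3$, the expected number of doubly exposed indices is at least $cn(q-p)^\theta$.*

A longer flat end reduces overfitting, but it also hides short intervals of the target. For $\alpha\in(0,1]$, let $f_\alpha\in\mathcal F_6$ be the indicator of
$$\left[\tfrac14,\tfrac14+\tfrac{\alpha}{32}\right)\cup\left[\tfrac12,\tfrac34\right)\cup\left[\tfrac34+\tfrac{\alpha}{32},1\right].$$

**Lemma 2.** *Let the target be $f_\alpha$. With probability at least $1-Ce^{-cn\alpha^2}$, every impurity with $\tau_0>\eta_0+\alpha$ or $\tau_1>\eta_1+\alpha$ gives a tree with error at least $\alpha/32$.*

## The Golden-Ratio Barrier

A flat end that exceeds the noise rate by $\alpha$ costs about $\alpha$ through underfitting and $\alpha^{-\varphi}/n$ through overfitting. The two costs balance at $\alpha=n^{-\theta}$.

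**Theorem 2.** *Let the target be $f_\alpha$ with $\alpha=n^{-\theta}$. With probability at least $c$ over the sample, the tree of every impurity has error at least $cn^{-\theta}$.*

The event is common to all impurities. Hence every rule for choosing the loss has expected error $\Omega(n^{-\theta})$, even a rule that knows the target. As usual for a minimax bound, the target depends on $n$.

We can also determine the error of each individual loss. Define
$$\Psi_n(\varepsilon)=\begin{cases}|\varepsilon|^{\theta},&\varepsilon<-n^{-1/2},\\ n^{-\theta/2},&|\varepsilon|\le n^{-1/2},\\ \varepsilon+\varepsilon^{-\varphi}/n,&\varepsilon>n^{-1/2}.\end{cases}$$

**Theorem 3.** *Uniformly over all impurities,*
$$\mathcal R_n(I)\asymp\Psi_n(\tau_0-\eta_0)+\Psi_n(\tau_1-\eta_1).$$

Thus the shape of the impurity between its flat ends affects only the constant. Since $\Psi_n(\varepsilon)\ge|\varepsilon|$ on $[-1,1]$, the next statements follow at once.

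**Corollary 1.** *(a) A fixed impurity has $\mathcal R_n(I)\to0$ if and only if $\tau_0=\eta_0$ and $\tau_1=\eta_1$. In that case $\mathcal R_n(I)\asymp n^{-\theta/2}$.*

*(b) Every impurity with $I(p)=I(1-p)$ has $\mathcal R_n(I)\ge c|\eta_0-\eta_1|$.*

Part (b) covers all the conservative losses and distribution losses of Wilton and Ye. Under uniform noise, however, their NE family is rich enough to reach the barrier.

**Theorem 4.** *(a) Suppose $\eta_0=\eta_1$, and let $M=\lceil\sqrt n\rceil$. On a random 80% of the sample, grow NE trees with $\lambda^2=j/(2M-j)$ for $j=1,\dots,M$. Return the tree with the fewest mistakes on the remaining noisy examples. Its expected error is at most $Cn^{-\theta}$ for every $f\in\mathcal F_k$.*

*(b) For general $\eta_0,\eta_1$, choose $\lambda_j>0$ with $\lambda_j^2/(1+\lambda_j^2)=\eta_j+n^{-\theta}$. The loss*
$$\ell(a,1)=\min\{e^{-a}/2,\,1/\lambda_0\},\qquad \ell(a,0)=\min\{e^{a}/2,\,1/\lambda_1\},\qquad a\in\mathbb R,$$
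*has $\mathcal R_n(I)\le Cn^{-\theta}$.*

## Conclusions

In the one-feature model, the best worst-case error obtainable by choosing the loss is of order $n^{-(3-\sqrt5)/2}$. The tuned NE loss achieves it under uniform noise. A faster rate therefore requires changing something besides the loss. We do not determine the optimal rate for several independent features, more than two classes, or forests.

## A. Proof of Theorem 1

**(a)** The claim is clear for a pure leaf, so let the leaf have mean $\mu\in(0,1)$. By concavity, every split has gain zero. Hence either both child means equal $\mu$, or $I$ is affine between them and $\mu$ lies strictly between them.

Split off the first example, and suppose its label is 0. Then $\mu$ is interior to the maximal affine interval $[0,\tau_0]$. Every affine interval with $\mu$ in its interior lies in $[0,\tau_0]$, so all prefix and suffix means do too. If the first label is 1, the leaf is $\tau_1$-high by symmetry.

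**(b)** Adding an affine function to $I$ changes no gain. We may therefore assume that the convex function $g=-I$ is nonnegative and vanishes on $[0,\tau_0]$.

Consider the first split $(L,R)$ that cuts a $p$-low segment $J$. Its gain is positive, so its child means differ. By reflection, assume $\bar y_L>\bar y_R$. Positivity of the gain also gives $\bar y_L>\tau_0$. The prefix $J'=J\cap L$ of $J$ has mean at most $p<\tau_0$. Hence $J'\ne L$ and $\bar y_L<1$.

Take supporting lines $a_L,a_R$ of $g$ at $\bar y_L,\bar y_R$, choosing $a_R=0$ if $\bar y_R\le\tau_0$. Then $a_R$ touches $g$ at $\mu=\max\{\bar y_R,\tau_0\}<\bar y_L$. The affine function $d=a_R-a_L$ satisfies $d(\mu)\ge0\ge d(\bar y_L)$. It is not identically zero, since the gain is positive. So $d$ is strictly decreasing, and $d(\bar y_{J'})>0$.

Move $J'$ from $L$ to $R$, and bound $g$ below by $a_L$ and $a_R$ on the new children. The gain increases by at least $|J'|\,d(\bar y_{J'})>0$, contradicting maximality. High segments are symmetric. ∎

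## B. Proof of Lemma 1

The proof uses two auxiliary lemmas. In this appendix, constants depend only on $p_0$, and "low" means $p$-low. Extend the labels to all indices in $\mathbb Z$, and write $\mathbb P_q$ for their $\mathrm{Ber}(q)$ product law. The walk $W$, with steps $y_i-p$, is centered under $\mathbb P_p$.

For a segment $(s,t]$, take the maximum and minimum of $W$ over $\{s,\dots,t\}$. Its *range* is $r=\max W-\min W$. Its *left deficit* is $\max W-W_s$, and its *right deficit* is $W_t-\min W$. Let $\delta$ be the sum of the deficits. The segment is low exactly when $\delta=0$.

We *explore* from a segment $J_0$ by repeating the following move.

- If the right deficit is positive, advance $t$ until $W$ first falls to or below the segment's minimum.
- Otherwise, if the left deficit is positive, move $s$ backwards until $W$ first rises to or above the segment's maximum.
- Otherwise, stop.

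Under $\mathbb P_p$, each move is almost surely finite. Call the successive segments $J_j$, with parameters $(r_j,\delta_j)$. By induction, **every low segment containing $J_0$ contains every $J_j$**. Given the exploration so far, the unexplored labels keep their product law.

**Lemma 3.** *Under $\mathbb P_p$, conditionally on the labels in $J_0$:*

*(a) $\mathbb P(\sup_jr_j\ge H)\le C((r_0+1)/H)^\theta$ for all $H>0$.*

*(b) If $J_0$ consists of 51 ones and $H\ge53$, then some $J_j$ has left deficit above $H$ with probability at least $cH^{-\theta}$.*

*Proof.* **One move.** The distance of the moving endpoint from its target level is a centered walk with steps $y-p$. It starts at the relevant deficit $d$ and stops on becoming nonpositive. Overshoots are at most 1. By optional stopping, for $x\ge d$ the probability that it exceeds $x$ before stopping lies between $d/(x+1)$ and $(d+1)/(x+1)$.

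After any move, at least one deficit is zero. Call such a segment *one-sided*; it has $\delta\le r$. From a one-sided segment with $\delta>0$, the new deficit $\delta'$ is the amount by which the walk above exceeds $r$, or zero if it does not. With $R=r+1$, we obtain for all $u\ge0$
$$r+\delta'\le r'\le R+\delta',\qquad \frac{\delta}{R+u}\le\mathbb P(\delta'>u)\le\frac{\delta+1}{R+u}.\tag{1}$$
Requiring the first step to be $1-p\ge1/2$ also gives
$$\mathbb P(\delta'>u)\ge\frac p2\cdot\frac{\delta+1}{R+u}.\tag{2}$$

**A supermartingale.** For $a<0$,
$$\int_R^\infty(x-R)x^{a-2}\,dx=\frac{R^a}{(-a)(1-a)}.$$
At $a=\theta-1$, the denominator is $(1-\theta)(2-\theta)=1$. This identity determines the exponent.

Let $A=4/p_0$, $F(x)=x^{\theta-1}+A/x$ and $V=(\delta+1)F(r+1)\mathbf 1\{\delta>0\}$. The function $F$ is decreasing, while
$$(u+1)F(R+u)=\frac{u+1}{R+u}\big((R+u)^\theta+A\big)$$
increases with $u$. By (1),
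$$\frac{\mathbb EV'}{\delta+1}\le\int_R^\infty\frac{(x-R+1)F(x)}{x^2}\,dx=R^{\theta-1}+\frac A{2R}+\frac{R^{\theta-2}}{2-\theta}+\frac A{2R^2}\le F(R).$$
The last step uses $R\ge1+p_0$, which gives $\frac A2(1-1/R)\ge1$. So $V$ is a supermartingale.

**A submartingale.** The function $G(x)=x^{\theta-1}-2/x$ is positive and decreasing on $[25,\infty)$. For $r\ge25$, put $U=\delta G(r)$. Since $uG(R+u)$ increases with $u$, (1) gives
$$\mathbb EU'\ge\delta\int_R^\infty\frac{(x-R)G(x)}{x^2}\,dx=\delta\Big(R^{\theta-1}-\frac1R\Big)\ge\delta\Big(r^{\theta-1}-\frac2r\Big)=U.$$

**Crossing a level.** Start from a one-sided segment with $\delta_0>0$, and let $H>\max\{r_0,1\}$. Let $T$ be the first $j$ with $\delta_j=0$ or $r_j\ge H$. It is finite almost surely, because $W$ is unbounded in both directions of time.

Put $S=\mathbb E\sum_{j<T}(\delta_j+1)$. Summing (1) and (2) over the possible last moves gives
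$$cS/x\le\mathbb P(\delta_T>x)\le S/x\quad(x\ge H),\qquad \mathbb P(\delta_T>0)\le S/H.\tag{3}$$
For the last bound, note that the final move must have $\delta'>0$ and $\delta'\ge H-r-1$.

If $\delta_T>H$, then $r_T+1\le2(\delta_T+1)$, so $V_T\ge H^\theta/2$. Also $\mathbb EV_T\le V_0\le C(r_0+1)^\theta$. Hence (3) yields
$$\mathbb P\big(\sup_jr_j\ge H+1\big)\le\mathbb P(\delta_T>0)\le C\,\mathbb P(\delta_T>H)\le C\Big(\frac{r_0+1}H\Big)^\theta.\tag{4}$$

Suppose in addition that $r_0\ge25$. We have $U_j\le\delta_j^\theta$, and (3) gives $\mathbb E\delta_T^\theta\le CSH^{\theta-1}<\infty$. The stopped submartingale is dominated by $H^\theta+\delta_T^\theta$, so $U_0\le CSH^{\theta-1}$. Using (3) again,
$$\mathbb P(\delta_T>H)\ge cU_0H^{-\theta}.\tag{5}$$

**Conclusion.** Part (a) is trivial if $J_0$ is low. Otherwise, the first move satisfies $\mathbb P(r_1>x+1)\le(r_0+1)/(x+1)$ for $x\ge r_0$. Thus $\mathbb E(r_1+1)^\theta\le C(r_0+1)^\theta$. By (4), the bound in (a) holds from the one-sided segment $J_1$ with $r_1$ in place of $r_0$; it is trivial when $H\le2(r_1+1)$. Averaging over $J_1$ proves (a).

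For (b), with probability at least $c$ the first move meets only zeros. Then $25\le\delta_1\le r_1\le52$, and (5) applies from $J_1$. If the resulting deficit $\delta_T>H$ is on the right, make one more move. By (1), it produces a left deficit above $H$ with probability at least $\delta_T/(r_T+H+1)\ge1/5$. ∎

Let $B_m=\{-m,\dots,m\}$, and let $\rho_m$ be its range. Let $E_{l,m}$ be the event that no low segment $J$ satisfies $B_l\subseteq J\subseteq B_m$. Write $E_m=E_{0,m}$, let $E_m(i)$ be its translate centered at $i$, and put $N_m=\sum_{i=1}^m\mathbf 1_{E_m(i)}$.

**Lemma 4.** *For all $m\ge0$,*
$$\mathbb P_p(E_m)\le C(m+1)^{-\theta/2},\qquad \mathbb E_p[\rho_m^2;E_m]\le C(m+1)^{1-\theta/2},\qquad \mathbb E_pN_m^2\le Cm^\varphi.$$

*Proof.* **First claim.** Condition on the labels in $B_l$. Put $b=\rho_l+\sqrt{l+1}$, and let $Q(m)$ be the conditional probability of $E_{l,m}$ for $m\ge l$.

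Explore from $B_l$. If the range stays below $\kappa\sqrt m$, the exploration ends at a low segment. On $E_{l,2m}$, this segment contains one of the two components of $B_{2m}\setminus B_m$. The increment of $W$ over that component is then smaller than $\kappa\sqrt m$ in absolute value.

These increments are independent of the labels in $B_m$, and binomial point probabilities are at most $C/\sqrt m$. Lemma 3(a) therefore gives
$$Q(2m)\le C\Big(\frac b{\kappa\sqrt m}\Big)^\theta+C(\kappa+m^{-1/2})Q(m).$$
Fix $\kappa$ and $m_1$ so that the coefficient of $Q(m)$ is at most $1/2$ for $m\ge m_1$. Iterate from $\max\{l,m_1\}$, using $2^{\theta/2-1}<1$ and the monotonicity of $Q$. This gives
$$\mathbb P_p(E_{l,m}\mid y_i,\ i\in B_l)\le C\Big(\frac{\rho_l+\sqrt{l+1}}{\sqrt{m+1}}\Big)^\theta.\tag{6}$$
Taking $l=0$ proves the first claim.

**Second claim.** Let $l_i=\lfloor m/2^i\rfloor$. For $l_i\ge1$, let $Z_i$ be the sum of the ranges of the two components of $B_{l_i}\setminus B_{l_{i+1}}$. Then $\rho_m\le1+\sum_iZ_i$. Doob's inequality gives $\|Z_i\|_2\le C\sqrt{l_i}$, and $Z_i$ is independent of $E_{l_{i+1}}\supseteq E_m$. Hence
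$$\|\rho_m\mathbf 1_{E_m}\|_2\le1+C\sum_il_i^{1/2-\theta/4}\le C(m+1)^{1/2-\theta/4}.$$
By Hölder's inequality, we also have $\mathbb E_p[\rho_m^\theta;E_m]\le C$.

**Third claim.** Let $1\le d<m$ and $h=\lfloor(d-1)/2\rfloor$. The windows $B_h$ and $d+B_h$ are disjoint subsets of $B_{2d}$. We have
$$\mathbb P_p(E_m\cap E_m(d))\le Cm^{-\theta/2}\,\mathbb E_p\big[(\rho_{2d}+\sqrt{2d+1})^\theta;\,E_h\cap E_h(d)\big].$$
For $2d\le m$, this follows from $E_m\subseteq E_{2d,m}$ and (6). For $2d>m$, it is immediate.

Bound $\rho_{2d}$ by the sum of the ranges of the two windows and of the at most three remaining pieces. These pieces are independent, and $x^\theta$ is subadditive. The preceding estimates therefore bound the last expectation by
$$C(d^{-\theta/2}+d^{\theta/2}d^{-\theta})\le Cd^{-\theta/2}.$$
Summing over pairs of indices gives $\mathbb E_pN_m^2\le Cm^{2-\theta}=Cm^\varphi$. ∎

We can now prove Lemma 1. Suppose $|p-q|\le m^{-1/2}$. On $3m$ labels, the likelihood ratio $d\mathbb P_q/d\mathbb P_p$ has second moment
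$$\Big(1+\frac{(p-q)^2}{p(1-p)}\Big)^{3m}\le C$$
under $\mathbb P_p$. The same holds with $p$ and $q$ exchanged. By Cauchy–Schwarz, any variable $Z$ and event $E$ determined by these labels satisfy
$$\mathbb E_qZ\le C(\mathbb E_pZ^2)^{1/2},\qquad \mathbb P_q(E)\ge c\,\mathbb P_p(E)^2.\tag{7}$$

**(a)** Apply (7) to $N_m$. By stationarity, $\mathbb P_q(E_m)\le Cm^{-\theta/2}$ whenever $|p-q|\le m^{-1/2}$. An index at distance $j$ from the nearer end of the sample is therefore exposed with probability at most $C((j+1)^{-\theta/2}+|p-q|^\theta)$. Summing proves the first bound.

Now let $\varepsilon=p-q>0$, and translate this index to 0. Define $E_j^q$ and $\rho_j^q$ using $q$ in place of $p$. Exposure implies $E_j^q$, because a $q$-low segment is $p$-low.

Exposure also implies $\rho_j^q\ge\varepsilon(j+1)$. Otherwise, on $\{-j-1,\dots,j\}$, the walk $W$ attains its maximum at a negative time and its minimum at a nonnegative time. The segment between these times is $p$-low and contains 0.

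By Lemma 4 with parameter $q$ and Markov's inequality, the expected count is at most
$$C\sum_{j\ge1}j^{-\theta/2}\min\{1,(\varepsilon^2j)^{-1}\}\le C\varepsilon^{\theta-2}=C\varepsilon^{-\varphi}.$$

**(b)** Let $\gamma>0$ be a small constant. Call $i\in(m,2m]$ *shielded* if $y_i=y_{i+1}=1$ and, for all choices of labels outside $(0,3m]$, every low segment $(s,t]$ containing $i$ has
$$s<0\quad\text{and}\quad W_s-W_0>\gamma\sqrt m.$$
A low segment begins and ends with a zero, so one containing $i+1$ also contains $i$. Thus a shielded index is doubly exposed in the sample.

We first work under $\mathbb P_p$. With probability at least $p_0^{51}$, the segment $J_0=i+B_{25}$ consists of ones. Every low segment containing $i$ then contains $J_0$.

Explore from $J_0$ until the left deficit first exceeds $2\gamma\sqrt m$. If $E_m(i)$ fails, the exploration stays inside $i+B_m$. By Lemmas 3(b) and 4, we obtain the run of ones and reach such a segment inside $i+B_m$ with probability at least
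$$c(2\gamma\sqrt m)^{-\theta}-Cm^{-\theta/2}\ge m^{-\theta/2}.$$
Here we first choose $\gamma$ small and then $m_0$ large.

Call the segment reached $(s',t']$, so that $0\le s'\le2m$. The unexplored backward walk $W_{s'-u}-W_{s'}$ stays at most $\gamma\sqrt m$ for $2m$ steps with probability at least $c$. Indeed, by optional stopping it exits $[-\sqrt m,\gamma\sqrt m]$ at the bottom with probability at least $c$. By Kolmogorov's inequality, it then stays negative for $2m$ further steps with probability at least $1/2$.

On this event $i$ is shielded, because any low segment $(s,t]$ containing $i$ has $s\le s'$ and $W_s>W_{s'}+2\gamma\sqrt m$.

The number of shielded indices thus has mean at least $cm^{1-\theta/2}=cm^{\varphi/2}$. It is at most a translate of $N_m$, so its second moment is at most $Cm^\varphi$. By the Paley–Zygmund inequality, it is at least $cm^{\varphi/2}$ with probability at least $c$. Inequality (7) transfers this to $\mathbb P_q$.

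**(c)** Put $\varepsilon=q-p$ and $m=\lfloor\varepsilon^{-2}\rfloor$. Take $\lfloor n/(3m)\rfloor$ disjoint blocks $(b,b+3m]$ of the sample. By Hoeffding's lemma, $\exp(8\varepsilon(W_{b-u}-W_b))$ is a supermartingale in $u$ under $\mathbb P_q$. Hence
$$\mathbb P_q\big(W_s-W_b\le\gamma\sqrt m\text{ for all }s\le b\big)\ge1-e^{-8\gamma\varepsilon\sqrt m}\ge c.$$
This event is independent of the labels in the block. On it, every index shielded relative to the block is doubly exposed. Summing over blocks gives an expected count of at least $c(n/m)m^{\varphi/2}\ge cn\varepsilon^\theta$. ∎

## C. Proof of Lemma 2

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: an empirical distribution function based on $n$ independent draws has uniform error above $t$ with probability at most $2e^{-2nt^2}$ (Massart 1990).

Put $a=\alpha/32$ and $p=\eta_0+\alpha$. To treat $\tau_0>p$, we may assume $p<1$. For $x\in[0,1/2]$, let
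$$w(x)=\frac1n\sum_{X_i\le x}(y_i-p).$$
Its mean lies in $[-\alpha x,-\alpha x+a]$. Apply DKW to $X$, and to the variable that equals $X$ when the label is 1 and equals 2 otherwise. With probability at least $1-Ce^{-cn\alpha^2}$,
$$-\alpha x-a\le w(x)\le-\alpha x+2a\qquad(0\le x\le1/2),$$
and both $(1/16,1/8]$ and $(3/8,13/32]$ contain sample points.

Comparison with $w(0)=0$ shows that a maximizer of $w$ is at most $1/16$. Comparison with $w(1/2)$ shows that a minimizer is at least $13/32$. The examples after the maximizer and up to the minimizer form a $p$-low segment.

By Theorem 1(b), every tree with $\tau_0>p$ is constant on $[1/8,3/8]$. Its error is at least $\min\{a,1/4-a\}=a$. For $\tau_1$, use the same argument on $[1/2,1]$ with the labels exchanged. ∎

## D. Proof of Theorem 2

Let $p=\eta_0+\alpha$ and $m=\lfloor\alpha^{-2}\rfloor$. Since $\theta<1/2$, we have $m=o(n)$.

Generate the labels from independent uniform variables $\xi_i$, independent of the positions, by setting $y_i=1$ when $\xi_i$ is below the probability of label 1 at $X_i$. Put $y_i'=\mathbf 1\{\xi_i<\eta_0\}$.

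Apply Lemma 1(b) to $y'$. With probability at least $c$, it supplies a set of $N\ge cm^{\varphi/2}$ indices, independent of the positions. Let $Z$ be the sum of $X_{i+1}-X_i$ over this set. Given the set, $Z$ has mean $N/(n+1)$ and second moment at most $2N^2/(n+1)^2$. By Paley–Zygmund, with overall probability at least $c$,
$$Z\ge c\alpha^{-\varphi}/n=cn^{-\theta}.$$

With probability tending to 1, we have $X_{3m}<1/4$, so $y$ and $y'$ agree on the first $3m$ indices. The conclusion of Lemma 2 also holds with probability tending to 1, because $n\alpha^2\to\infty$.

On the intersection of these three events, consider any impurity. If $\tau_j>\eta_j+\alpha$ for some $j$, its error is at least $\alpha/32$. Otherwise $\tau_0\le p$ and $\tau_1<1/2$, and (★) gives error at least $Z$. ∎

## E. Proof of Theorem 3

Write $\varepsilon_j=\tau_j-\eta_j$, and take $p_0=\min\{\eta_0,\eta_1\}/2$. Fix $\varepsilon_*>0$ such that $\varepsilon_*^{-2}\ge m_0$ and $[\eta_j-2\varepsilon_*,\eta_j+2\varepsilon_*]\subseteq[p_0,1/2]$ for both $j$. On $[-1,1]$,
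$$\max\{|\varepsilon|,n^{-\theta}\}\le\Psi_n(\varepsilon)\le2.\tag{8}$$

**Lower bound.** By symmetry, it suffices to prove $\mathcal R_n(I)\ge c\Psi_n(\varepsilon_0)$. If either $\varepsilon_j$ exceeds $\varepsilon_*$, Lemma 2 gives $\mathcal R_n(I)\ge c$, and we are done. Assume otherwise, so that $\tau_1<1/2$.

Take $f\equiv0$, $\varepsilon=\max\{\varepsilon_0,-\varepsilon_*\}$ and $p=\eta_0+\varepsilon\ge\tau_0$. The labels are independent of the positions. By (★), the expected error is at least the expected number of doubly exposed indices divided by $n+1$.

- If $\varepsilon_0<-2n^{-1/2}$, Lemma 1(c) gives expected error at least $c|\varepsilon|^\theta\ge c\Psi_n(\varepsilon_0)$.
- If $|\varepsilon_0|\le2n^{-1/2}$, Lemma 1(b) with $m=\lfloor n/4\rfloor$ gives at least $cn^{-\theta/2}\ge c\Psi_n(\varepsilon_0)$.
- If $\varepsilon_0>2n^{-1/2}$, Lemma 1(b) with $m=\lfloor\varepsilon_0^{-2}\rfloor$ gives at least $c\varepsilon_0^{-\varphi}/n$.

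In the last case, we are done if $\varepsilon_0\le n^{-\theta}$, since then $\varepsilon_0\le\varepsilon_0^{-\varphi}/n$. If $\varepsilon_0>n^{-\theta}$, Lemma 2 with $\alpha=\varepsilon_0/2$ supplies the remaining bound $\mathcal R_n(I)\ge c\varepsilon_0$.

**Upper bound.** By (8), we may assume $|\varepsilon_0|,|\varepsilon_1|\le\varepsilon_*$. Then $\tau_0$-low leaves predict 0, $\tau_1$-high leaves predict 1, and $\kappa:=1-\tau_0-\tau_1\ge2\varepsilon_*$.

The sample divides $[0,1]$ into $n+1$ gaps. Let $D$ be the uniform error of the empirical distribution function of the positions. DKW gives $\mathbb ED\le Cn^{-1/2}$. The gaps containing a jump of $f$ have total length at most $2kD$.

Any other gap contains errors only if the tree disagrees with $f$ at an adjacent sample point. By symmetry, it suffices to treat sample points with $f(X_i)=0$ that lie in high leaves.

*Leaves meeting more than one interval of $f$.* There are fewer than $k$ such leaves. Let $J$ be a high one, containing $b$ points with $f(X_i)=0$. It has at most $\tau_1|J|$ zero labels. The probabilities of a zero label at its points sum to $\eta_1|J|+(1-\eta_0-\eta_1)b$. Thus
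$$(1-\eta_0-\eta_1)b\le|\varepsilon_1|n+2\max_t\Big|\sum_{i\le t}\big(y_i-\mathbb E[y_i\mid X_1,\dots,X_n]\big)\Big|.$$
The maximum has expectation at most $\sqrt n$ by Doob's inequality. The $b$ points form at most $k$ runs, so their adjacent gaps have total length at most $b/n+2kD$. These leaves therefore contribute at most $C(|\varepsilon_1|+n^{-1/2})$ in expectation.

*Leaves within one interval of $f$.* Fix an interval on which $f=0$. Let it have length $L$ and contain $N$ sample points. Put $p=\eta_0+\varepsilon_0/2$ if $\varepsilon_0>n^{-1/2}$, and $p=\tau_0-n^{-1/2}$ otherwise. In both cases $p<\tau_0$.

Let $Z$ count the indices that are exposed within these $N$ labels. Both bounds in Lemma 1(a) are nondecreasing in the sample size, so
$$\mathbb E[Z\mid N]\le Cn\Psi_n(\varepsilon_0).$$

Let $J$ be a high leaf among these points. By Theorem 1(b), its unexposed indices form a disjoint union of $p$-low segments. Since $\bar y_J\ge1-\tau_1$, at least $\kappa|J|$ of its indices are exposed.

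Let $K$ be the union of all segments among the $N$ points in which the exposed fraction is at least $\kappa$. It contains every such leaf. A minimal cover of $K$ by these segments covers each index at most twice, so $|K|\le2Z/\kappa$.

Given $N$, the set $K$ depends only on the labels, which are independent of the positions. Each spacing within the interval has conditional mean $L/(N+1)$. Since $N\sim\mathrm{Bin}(n,L)$, we have $\mathbb E[L/(N+1)]\le1/(n+1)$. The spacings adjacent to $K$ therefore have expected total length at most $C\Psi_n(\varepsilon_0)$.

Summing over the intervals and both classes, and using (8), completes the proof. ∎

## F. Proof of Theorem 4

**(a)** Let $\eta$ be the common noise rate. The $j$th candidate has $\tau_0=\tau_1=j/(2M)$. For large $n$, some candidate has $\tau_0-\eta\in[n^{-\theta},2n^{-\theta}]$. By Theorem 3, its expected error is at most $Cn^{-\theta}$.

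A classifier with error $e$ misclassifies a fresh noisy example with probability $\eta+(1-2\eta)e$. By Hoeffding's inequality and a union bound over the $M$ candidates, validation adds at most $C\sqrt{\log n/n}=o(n^{-\theta})$ to the expected error.

**(b)** Minimizing each of the four combinations of branches of the loss gives
$$I(p)=\min\Big\{\frac p{\lambda_0},\ \frac{1-p}{\lambda_1},\ \sqrt{p(1-p)}\Big\}.$$
For large $n$ we have $\lambda_0,\lambda_1<1$, so $\tau_j=\lambda_j^2/(1+\lambda_j^2)=\eta_j+n^{-\theta}$. Since $\Psi_n(n^{-\theta})=2n^{-\theta}$, Theorem 3 gives the claim. ∎
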